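\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithmic,algorithm}
\usepackage[round]{natbib}

\title{Superpolynomial Speedups for Exact Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\QED}{~~\rule[-1pt]{6pt}{6pt}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\QED\medskip}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\idm}{\mathbf I}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\begin{document}
\maketitle

\begin{abstract}
We show that subset selection with $p$ variables can be solved exactly, for arbitrary rational data, in time $2^{p-\Omega(p^{1/3})}$ up to a factor polynomial in the input length. The algorithm is deterministic and runs on a random access machine with exponential memory. It also compares sparse eigenvalues with a given threshold. We then show that an exponential speedup would reach well beyond regression. For fixed $\gamma>0$, any sum of $p^{2-\gamma}$ branching programs of size $p^{o(1)}$ in $p$ Boolean variables can be maximized by solving $2^{o(p)}$ subset selection problems with $p$ nearly orthogonal columns. In particular, solving these problems in time $c^p$ would decide CNF formulas with $N$ variables and $N^{2-\gamma}$ clauses in time $c^N2^{o(N)}$.
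\end{abstract}

\section{Introduction}
Subset selection asks for the $k$ columns of a matrix $X\in\reals^{n\times p}$ that best explain a response $y\in\reals^n$. Its optimal value is
\begin{equation}\label{eq:subsel}
\begin{array}{rll}
\psi(k)=&\mbox{min.} & \|y-Xw\|_2^2\\
&\mbox{s.t.} & \Card(w)\leq k,
\end{array}
\end{equation}
where $w$ ranges over $\reals^p$. The problem is NP-hard \citep{Nata95}. Complete enumeration solves it with $\binom pk$ regressions, or $2^p$ if all cardinalities are wanted.

Exact methods have long tried to skip part of this enumeration. \citet{Furn71} reduced its cost to $O(2^p)$ arithmetic operations, and \citet{Furn74} added pruning. \citet{Bach10} obtained lower bounds on $\psi(k)$ from relaxations of a sparse eigenvalue problem, and measured the speedup of the resulting branch-and-bound method over enumeration on small instances. Mixed integer solvers now handle much larger ones \citep{Bert16}. Worst-case guarantees have not followed. Geometric methods save a factor of about $p$, for approximate solutions or when $n$ is fixed \citep{HarP18,Card20}. In the other direction, \citet{Gupt21} ruled out time $p^{(1-\epsilon)k}$ under the weighted clique hypothesis, which \citet{Alma26} have since refuted. They also gave a reduction from the closest vector problem, and one from satisfiability for norms other than the Euclidean one. We ask here how large the speedup over enumeration can be made on \emph{every} instance.

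Our first contribution is an exact algorithm which saves a factor $2^{\Omega(p^{1/3})}$ over $2^p$, up to polynomial terms, with no assumption on $X$ or $y$ (Theorem~\ref{th:algo}). A randomized variant saves $2^{\Omega(k^{1/3})}$ over $\binom pk$ for $k\leq p/2$. To our knowledge, this is the first superpolynomial improvement on $2^p$ for arbitrary designs. The same method applies to sparse eigenvalues and to the recognition of P-matrices, for which the best bound we know of is $O(2^p)$ \citep{Tsat00}. The algorithm computes exact bounds at the bottom of the search tree by table lookup. The obstacle is that the numbers at these nodes are far too long to index a table, and cannot be rounded. We overcome it by combining power sums, which can be tabulated modulo small primes, with a procedure that learns the undecided supports one scale at a time.

Our second contribution is a reduction which explains why a speedup exponential in $p$ should be much harder to obtain. A large class of Boolean objectives can be simulated by a subexponential number of regressions \emph{without adding any variable} (Theorem~\ref{th:univ}). The regressions can be taken nearly orthogonal. Alternatively, they can be chosen so that each support of size at most $k$ explains either almost all of $y$ or almost none of it. An $O((2-\epsilon)^p)$ algorithm for either class would give an exponential saving for CNF formulas with $N^{2-\gamma}$ clauses of any width, and for branching programs of size $N^{8/7-\gamma}$. So would time $\binom pk^{1-\epsilon}$ along any regular sequence of cardinalities between $p^{\Omega(1)}$ and $p/2$ (Theorem~\ref{th:sat}).

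These are reductions, not unconditional lower bounds, and they say nothing about constant $k$. We do not rest them on the strong exponential time hypothesis. A refutation of the exponential time hypothesis has been announced \citep{Open26}, and maximum satisfiability of bounded width now has faster algorithms \citep{Fisc26}. This is why we simulate formulas of unbounded width and polynomially superlinear size, for which we know of no $O((2-\epsilon)^N)$ algorithm.

Section~\ref{s:minors} expresses exact lower bounds on~\eqref{eq:subsel} as sign conditions on minors. Section~\ref{s:exact} shows how to test these conditions quickly and derives the algorithm. Section~\ref{s:tight} proves the simulation theorem, and Section~\ref{s:cons} draws its consequences for satisfiability and for the size of branch-and-bound trees.

\subsection*{Notations}
We let $[p]=\{1,\ldots,p\}$. For a set $S$, $\ones_S$ is its indicator vector, and $\Gamma_S$ is the principal submatrix of a square matrix $\Gamma$ indexed by $S$. The empty determinant equals one. The residual of a support $S$ is $\mu(S)=\min\{\|y-Xw\|_2^2: w_j=0\mbox{ for }j\notin S\}$. For symmetric $A$, $\lambda^k_{\max}(A)$ is the maximum of $x^TAx$ over unit vectors with at most $k$ nonzero entries. All inputs are rational. Running times refer to a random access machine whose operations are charged by the bit length of their operands and addresses, and $O^*(\cdot)$ hides a factor polynomial in the input length.

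\section{Minors \& Lower Bounds}\label{s:minors}
We scale $X$ and $y$ to have integer entries, and first remove collinearity. Let $\Omega\geq1$ be an integer of polynomial length which bounds the absolute values of all minors of $[X~y]^T[X~y]$. Choosing a basis among the columns in $S$ shows that $\mu(S)$ is a ratio of two such minors. Distinct values of $\mu$ thus differ by at least $\Omega^{-2}$. By Cramer's rule, $\mu(S)$ is attained at some $w$ with $\|w\|_\infty\leq\Omega$. Define $\tilde\mu$ like $\mu$, with a term $\lambda\|w\|_2^2$ added to the objective, where $\lambda=1/(4p\Omega^4)$. Then
\[
\mu(S)\leq\tilde\mu(S)\leq\mu(S)+\Omega^{-2}/4 .
\]
A set which minimizes $\tilde\mu$ over a family of supports to within $\Omega^{-2}/4$ therefore minimizes $\mu$ exactly over that family. By bisection, it is enough to answer polynomially many questions of the following form: given $\theta$, find a member with $\tilde\mu(S)\leq\theta$, or report that there is none.

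Consider the matrix
\[
\Gamma=\begin{pmatrix} y^Ty-\theta & y^TX\\ X^Ty & X^TX+\lambda\idm\end{pmatrix},
\]
indexed by $0,1,\ldots,p$. For $S\subseteq[p]$ we have $\det\Gamma_S>0$ and $\det\Gamma_{S\cup\{0\}}=(\tilde\mu(S)-\theta)\det\Gamma_S$. A \emph{node} of the search is a pair of disjoint sets $I,J\subseteq[p]$. The variables in $I$ are selected, those in $J$ are free, and the others are excluded. Let $Z$ be the Schur complement of $\Gamma_I$ in $\Gamma_{I\cup J\cup\{0\}}$. For $T\subseteq J$,
\[
\det\Gamma_{I\cup T\cup\{0\}}=\det\Gamma_I\,\det Z_{T\cup\{0\}}.
\]
Multiplying $Z$ by a positive common denominator gives the following statement.

\begin{proposition}\label{prop:node}
Given $\theta$ and a node $(I,J)$ with $|J|=m$, one can compute in polynomial time an integer matrix $Z$ of order $m+1$ such that, for all $T\subseteq J$,
\[
\tilde\mu(I\cup T)>\theta\quad\mbox{if and only if}\quad\det Z_{T\cup\{0\}}>0 .
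\]
\end{proposition}

\section{Exact Solutions}\label{s:exact}
All nodes with $m$ free variables lead to the same polynomials, evaluated at different points $Z$. It is natural to preprocess these polynomials once, in the manner of \citet{Arla70}. The entries of $Z$ typically have more than $p$ bits however, so a table indexed by $Z$ would be larger than the whole search tree. The next result removes the dependence of the preprocessing on the bit length.

\begin{proposition}\label{prop:query}
Let $m\geq2$, let $\cT$ be a nonempty family of subsets of $[m]$, and for each $T\in\cT$ let $f_T(Z)$ be a fixed minor of a matrix $Z$ of order $m+1$. After a preprocessing of time $2^{O(m^3)}$, the following query can be answered deterministically in time $2^{m/2}(mB)^{O(1)}$, for any $B\geq 1$: given an integer matrix $Z$ with entries of absolute value at most $2^B$, find $T\in\cT$ with $f_T(Z)\leq0$, or report that there is none.
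\end{proposition}

For linear forms, point location with a query time polynomial in the dimension is due to \citet{Meis93}. For polynomials, \citet{Grig00} bounds the number of sign tests, but each test involves a product of up to $|\cT|$ factors. Here we bound the entire query time.

If $B>2^m$, evaluating every minor meets the stated bound. We thus assume $B\leq2^m$, and set $B'=(m+1)(B+m)$, so that $|f_T(Z)|\leq2^{B'}$ for all $T$.

\subsection{Sublevel sets}
We use one classical result from real algebraic geometry \citep[Theorem~13.22]{Basu06}.

\begin{fact}\label{fact:signs}
A list of $s$ integer polynomials of degree at most $d\geq2$ in $v$ real variables takes at most $(sd)^{O(v)}$ sign vectors in $\{-1,0,1\}^s$. These vectors can be listed in time $(sd)^{O(v)}$ times a polynomial in the length of the coefficients.
\end{fact}

Let $\mathfrak S$ be the collection of all sets $\{T\in\cT:f_T(Z)\leq u\}$, for real $Z$ and $u$. By Fact~\ref{fact:signs}, it has $2^{O(m^3)}$ members and can be listed in time $2^{O(m^3)}$.

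We now build a \emph{learning tree}, whose purpose is to identify an unknown member of $\mathfrak S$. Each vertex carries a nonempty collection $\mathfrak V\subseteq\mathfrak S$ of candidates, and the root carries $\mathfrak S$. Call $T$ \emph{disputed} at a vertex if at least $2^{-m/2}|\mathfrak V|$ candidates contain $T$, and at least as many as this omit it.
\begin{itemize}
\item If some $T$ is disputed, we fix one and call the vertex a \emph{question} about $T$. Its two children carry the candidates that contain $T$ and those that omit it.
\item Otherwise, the vertex \emph{proposes} the set $\cH$ of all $T$ contained in a majority of the candidates. It has one child for each $T$ on which some candidate disagrees with $\cH$. This child is labelled $T$ and carries all candidates that disagree with $\cH$ on $T$.
\end{itemize}
This is the halving algorithm \citep{Angl88}, with an unbalanced threshold that limits the size of the tree, as in \citet{Indy01}.

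\begin{lemma}\label{lem:tree}
The learning tree has at most $|\mathfrak S|^4$ vertices and depth at most $2^{m/2}\ln|\mathfrak S|$.
\end{lemma}
\begin{proof}
We show by induction that a vertex with $v$ candidates has a subtree with at most $v^4$ vertices. This is clear for a leaf. At a question, it follows from $1+a^4+b^4\leq(a+b)^4$ for positive integers $a,b$. A proposal which is not a leaf has $v\geq2$, and has at most $2^m$ children, each with fewer than $2^{-m/2}v$ candidates. Its subtree has at most $1+2^m2^{-2m}v^4\leq v^4$ vertices. Finally, since $2^{-m/2}\leq1/2$, every step down the tree multiplies the number of candidates by at most $1-2^{-m/2}$, which bounds the depth.
\end{proof}

The tree can thus be built in time $2^{O(m^3)}$. We let $\mathfrak H$ be the collection formed by all proposed sets, together with $\cT$ and $\emptyset$. Its members are designated by indices of $O(m^3)$ bits.

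\subsection{Power sums}
To leave a proposal, we need a support on which it is wrong. We find one by approximate maximization. The proof below uses the idea, taken from \citet{Kedl11}, of evaluating a polynomial from tables of its values modulo small primes.

\begin{lemma}\label{lem:select}
After a preprocessing of time $2^{O(m^3)}$, the following operation takes time $(mB)^{O(1)}$. Given $Z$, an integer $0\leq u\leq2^{B'}$ and the indices of $\cH,\cH'\in\mathfrak H$, it reports that $\cH\setminus\cH'$ is empty, or returns a member $T$ of this set with
\[
|u-f_T(Z)|\geq\frac34\max_{T'\in\cH\setminus\cH'}|u-f_{T'}(Z)|.
\]
\end{lemma}
\begin{proof}
Consider all sets $\cB$ obtained from a difference $\cH\setminus\cH'$ by prescribing $T\cap[i]$, for some $0\leq i\leq m$. There are $2^{O(m^3)}$ of them, and we record which ones are empty. The integer
\[
\Phi_\cB(Z,u)=\sum_{T\in\cB}(u-f_T(Z))^{4m}
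\]
lies between $0$ and $2^{m+4m(B'+1)}$. It is therefore determined by its residues modulo the first $m+4m(B'+1)+1$ primes. Because $B\leq2^m$, these primes are at most $2^{O(m)}$. For each prime $\ell$ up to this bound and each $\cB$, we tabulate $\Phi_\cB$ modulo $\ell$ at all $\ell^{(m+1)^2+1}=2^{O(m^3)}$ residues of $(Z,u)$. This takes time $2^{O(m^3)}$ in total. Any $\Phi_\cB(Z,u)$ can then be recovered exactly in time $(mB)^{O(1)}$ by Chinese remaindering.

Starting from $\cB=\cH\setminus\cH'$, we split $\cB$ according to whether $i\in T$, for $i=1,\ldots,m$. Each time we keep a nonempty part with the larger power sum. We end with a single $T$, whose term is at least $2^{-m}$ times the initial sum. The claim follows from $2^{-1/4}>3/4$.
\end{proof}

We write $\textsc{Select}(\cH\setminus\cH',u)$ for the result of this operation.

\subsection{Bounding algorithm}
Power sums only resolve values which are comparable to the largest one. Algorithm~\ref{alg:query} therefore proceeds by decreasing scales $\Delta$. At each scale, it learns enough about the set $\{T:f_T(Z)\leq\Delta/4\}$ to discard the supports whose minor is large and positive. A test involving $T_1$ or $T_2$ is skipped when the corresponding set is empty.

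\begin{algorithm}[ht]
\caption{Exact Bound at a Node.}
\label{alg:query}
\begin{algorithmic}[1]
\REQUIRE An integer matrix $Z$ with $|f_T(Z)|\leq2^{B'}$ for all $T\in\cT$.
\STATE Set $\cA=\cT$.
\FOR{$\Delta=2^{B'},2^{B'-1},\ldots,1$}
\STATE Go to the root of the learning tree.
\REPEAT
\IF{the vertex is a question about $T$}
\STATE Move to the child whose candidates contain $T$ if $f_T(Z)\leq\Delta/4$, and to the other child if not.
\ELSE
\STATE Let $\cH$ be the proposal, $T_1=\textsc{Select}(\cH,0)$ and $T_2=\textsc{Select}(\cA\setminus\cH,\Delta)$.
\STATE If $f_{T_1}(Z)\leq0$, return $T_1$ and stop.
\STATE Otherwise, if $f_{T_1}(Z)>\Delta/4$, move to the child labelled $T_1$.
\STATE Otherwise, if $f_{T_2}(Z)\leq\Delta/4$, move to the child labelled $T_2$.
\STATE Otherwise, accept the proposal and set $\cA=\cH$.
\ENDIF
\UNTIL{a proposal is accepted}
\ENDFOR
\ENSURE If no set was returned, report that all minors $f_T(Z)$ are positive.
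\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:query}.}
We omit the argument $Z$. At scale $\Delta$, the set $\{T:f_T\leq\Delta/4\}$ is a candidate at the root. It remains a candidate after each move, because questions are answered according to it, and a proposal is left only through a support on which the two sets disagree. The required child thus always exists. By Lemmas~\ref{lem:tree} and~\ref{lem:select}, each of the $B'+1$ scales ends within time $2^{m/2}(mB)^{O(1)}$.

We claim that, at the start of each scale, $\cA\in\mathfrak H$ and
\begin{equation}\label{eq:inv}
|f_T|\leq\Delta\ \mbox{ for }T\in\cA,\qquad f_T>0\ \mbox{ for }T\in\cT\setminus\cA .
\end{equation}
This holds initially. Suppose that it holds at scale $\Delta$ and that $\cH$ is accepted. If $\cH$ is nonempty, then $0<f_{T_1}\leq\Delta/4$, so $|f_T|\leq\Delta/3$ on $\cH$. If $\cA\setminus\cH$ is nonempty, then $\Delta/4<f_{T_2}\leq\Delta$, so on $\cA\setminus\cH$ we have
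\[
|\Delta-f_T|\leq\frac43(\Delta-f_{T_2})<\Delta ,
\]
which gives $f_T>0$. Hence $\cH$ satisfies~\eqref{eq:inv} with $\Delta/2$ in place of $\Delta$.

A proposal accepted at scale $\Delta=1$ is empty, since no integer lies in $(0,1/4]$. If the algorithm reaches its end, all minors are therefore positive. If it stops earlier, it returns a nonpositive minor.\QED

\subsection{Branch-and-bound algorithm}
We now branch until $m$ variables remain free, and solve each of the resulting nodes with Algorithm~\ref{alg:query}.

\begin{theorem}\label{th:algo}
There is an absolute constant $c>0$ such that the following hold for arbitrary rational data.
\begin{enumerate}
\item[(a)] Optimal solutions of~\eqref{eq:subsel} for all $k$ can be computed deterministically in time $O^*(2^{p-cp^{1/3}})$.
\item[(b)] For a given $k\leq p/2$, a randomized algorithm running in time $O^*\big(\binom pk2^{-ck^{1/3}}\big)$ finds an optimal solution with probability at least $1-e^{-p}$.
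\item[(c)] Within the time bound in (a), one can decide deterministically whether all principal minors of order at most $k$ of a $p\times p$ matrix are positive. In particular, one can decide whether $\lambda^k_{\max}(A)<\rho$, for a symmetric matrix $A$ and a threshold $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:query} to the minors $\det Z_{T\cup\{0\}}$ with $|T|=r$, for each $0\leq r\leq m$. This takes time $2^{O(m^3)}$. By Proposition~\ref{prop:node} and the bisection in Section~\ref{s:minors}, the best support of cardinality $k$ at any node with $m$ free variables can then be found in time $O^*(2^{m/2})$. Whenever the choices below give $m<2$, the claimed saving is a constant and we enumerate instead.

For (a), take $m=\lfloor c_0p^{1/3}\rfloor$, with $c_0$ so small that the preprocessing costs $O(2^{p/2})$. Fix a set $J$ of $m$ variables and solve the $2^{p-m}$ nodes $(I,J)$. The total time is $O^*(2^{p-m/2})$.

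For (b), take $r=\lfloor c_0k^{1/3}\rfloor$ and $m=2r$, with $c_0\leq1/2$ so small that the preprocessing costs $O(2^{k/2})$. This is $O(\binom pk2^{-r})$, since $\binom pk\geq2^k$. Draw disjoint sets $I,J$ of sizes $k-r$ and $2r$ uniformly at random. By symmetry, a fixed optimal support of size $k$ lies between $I$ and $I\cup J$ with probability $\binom{2r}r/\binom pk$. It is missed by $\lceil p\binom pk/\binom{2r}r\rceil$ independent nodes with probability at most $e^{-p}$. Each node costs $O^*(2^r)$, and $\binom{2r}r\geq4^r/(2r+1)$.

For (c), use the nodes of (a) with $|I|\leq k$. If the minor indexed by $I$ is not positive, we stop. Otherwise, we apply Proposition~\ref{prop:query} to the principal minors of order at most $k-|I|$ of the Schur complement on $J$, padded to order $m+1$. Finally, $\lambda^k_{\max}(A)<\rho$ holds exactly when all principal minors of order at most $k$ of $\rho\idm-A$ are positive.
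\end{proof}

The tables occupy $2^{O(m^3)}$ bits, so the method is not meant for practical use. With $k=p$, part (c) is a test for P-matrices.

\section{Tightness}\label{s:tight}
We now study how much further the exponent in Theorem~\ref{th:algo} could be lowered. We show that least squares residuals can imitate very general functions of the support. This is in the spirit of the universality theorem of \citet{Cove77} for measurement selection in classification.

A \emph{branching program} is an acyclic digraph with an accepting and a rejecting terminal. Every other node reads a Boolean variable and has one outgoing arc for each of its two values. The computation starts at a given nonterminal node, and the size of the program is its number of nonterminal nodes. A clause or a de Morgan formula with $t$ literals has a program of size $t$. A \emph{criterion} on $N$ variables is a sum $f=B_1+\cdots+B_M$ of $M\geq1$ functions with values in $\{0,1\}$, each given by a program of size at most $t$. For $0<\gamma\leq1$, we call it \emph{$\gamma$-small} if
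\[
Mt^7\leq N^{2-\gamma}.
\]

In an instance $(X,y,k,\theta)$, a set $S$ is \emph{good} if $|S|\leq k$ and $\mu(S)<\theta$. We consider two types of instances.
\begin{itemize}
\item An instance is \emph{nearly orthogonal} if $n=p$, $\|X^TX-\idm\|_2\leq2/p$, and every set which is not good, whatever its size, satisfies $\mu(S)+|S|>\theta+k$.
\item An instance is \emph{all-or-nothing} if $\|y\|_2=1$, $\theta=1/2$, and every set with $|S|\leq k$ satisfies either $\mu(S)\leq2^{-p}$ or $\mu(S)\geq1-2^{-p}$.
\end{itemize}

\begin{theorem}\label{th:univ}
Let $p\geq10$ and $1\leq k\leq p$, let $f$ be a $\gamma$-small criterion on $p$ variables, and fix one of the two types. In deterministic time $2^{O(p^{1-\gamma/8}\log p)}$, one can list instances $(X,y,k,\theta)$ of this type, each with $p$ columns, length polynomial in $p$ and an integer label, with the following property. Every set $S$ of size $k$ is good in exactly one instance of the list, whose label is $f(\ones_S)$, and no smaller set is good in any of them.
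\end{theorem}

\subsection{Networks}
The proof goes through an intermediate object. A \emph{network} consists of a partition of $[p]$ into possibly empty \emph{sites} $V_1,\ldots,V_K$, of integer quotas $0\leq r_a\leq|V_a|$ summing to $k$, and of integer data $z\in\mathbf Z^p$, $c,h\in\mathbf Z^K$ and $G\in\mathbf Z^{K\times K}$. It is \emph{proper} if these data are nonnegative and the $z_j$ are distinct. A set $S$ is \emph{balanced} if $|S\cap V_a|=r_a$ for all $a$. The \emph{gains} and \emph{walk sums} of $S$ are
\[
g_a(S)=c_a+\sum_{j\in S\cap V_a}z_j,\qquad
P_l(S)=h^T\big(\diag(g(S))\,G\big)^l\,g(S)\quad(l\geq0).
\]
Thus $P_l$ is a sum over walks with $l$ steps in which each visit to a site contributes its gain. We say that $S$ \emph{matches} a vector $\pi=(\pi_0,\ldots,\pi_d)$ if it is balanced and $P_l(S)=\pi_l$ for all $l\leq d$.

A \emph{layout} consists of $K_0$ sites with their quotas, and of sets $U_{a,i}\subseteq V_a$ for $i\in[b]$, such that $x_{a,i}(S)=|S\cap U_{a,i}|$ lies in $\{0,1\}$ whenever $S$ is balanced. It defines $N=K_0b$ Boolean variables. Any integer affine function of the variables of one site is a possible gain for that site.

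\begin{proposition}\label{prop:compile}
Let $f$ be a $\gamma$-small criterion on the $N\geq2$ variables of a layout with $b\leq N^{\gamma/8}$. In time $2^{O(N^{1-\gamma/8}\log(pN))}$, one can list labelled pairs formed by a proper network and a vector $\pi$, each of length polynomial in $pN$. The networks extend the layout by empty sites. Every balanced set $S$ matches exactly one pair, whose label is $f(x(S))$.
\end{proposition}

The difficulty is that a site has a single gain, while its variables are read many times. We use two devices. We superpose several networks by Chinese remaindering and enumerate the few possible outputs, as is done for inner products by \citet{Will18}, \citet{Chen20} and \citet{Saha26}. We also create copies of a variable without adding columns, by guessing sums along lines. The lines form a batch code \citep{Isha04} of the kind built from graphs without short cycles by \citet{Rawa16}.

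\medskip
\begin{proof}
Let $L=\lfloor N^{\gamma/8}\rfloor$. Then $b\leq L$ and $Mt^7L^8\leq N^2$, hence $t^3L^4\leq N$. We set $d=t+1$.

\emph{Guesses.} Choose a prime $q\in[2tL,4tL]$. After adding fewer than $q^3$ empty sites, whose variables are zero, we group the sites into \emph{cubes}, each identified with $\mathbf F_q^3$. A \emph{line} is an affine line in a cube with direction $(1,u,u^2)$, for some $u\in[2t]$. Any three of these directions are linearly independent. Call a variable \emph{heavy} if it is read by more than $MtL/N$ programs, and \emph{light} otherwise. There are at most $N/L$ heavy variables.

For each $i\in[b]$ we form $2t+1$ families of pairwise disjoint sets of sites. There is one family for each direction, made of all lines with that direction, and one made of the singletons $\{a\}$ such that $x_{a,i}$ is heavy. A \emph{guess} assigns a value $\beta(C,i)\in\{0,\ldots,|C|\}$ to each member $C$ of these families. It is \emph{correct} for $S$ if $\sum_{a\in C}x_{a,i}(S)=\beta(C,i)$ for all pairs $(C,i)$. The number of pairs is at most
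\[
2tb(K_0+q^3)/q+N/L\leq2N/L+32t^3L^3=O(N/L),
\]
so there are $2^{O((N/L)\log N)}$ guesses. We fix a guess and build several networks on the same sites, which we call \emph{slots}. Data that are not specified are zero.

\emph{Checking slots.} There is one slot for each index $i$ and each of its families. We take $h=\ones$, and $G_{aa'}=1$ whenever $a$ and $a'$, possibly equal, lie in the same member $C$. The gain of $a\in C$ is $x_{a,i}$, with $\beta(C,i)$ subtracted at one site of $C$. In this slot,
\[
P_1=\sum_C\Big(\sum_{a\in C}x_{a,i}-\beta(C,i)\Big)^2 .
\]
The guess is therefore correct if and only if $P_1=0$ in all checking slots.

\emph{One program.} Given a program $B$, form a digraph whose vertices are the at most $2t$ arcs of $B$, a source and a sink. The source has a loop and points to the two arcs leaving the initial node. An arc points to the arcs leaving its head, or to the sink if its head is the accepting terminal. The source and the sink have weight one, and an arc has as weight the literal $x$ or $1-x$ under which it is followed. A walk with $d$ steps which ends at the sink has $t+2$ vertices, so it must begin by looping at the source or by leaving it. These walks are in bijection with the paths of $B$ from the initial node to the accepting terminal. The sum over them of the product of vertex weights is thus $B(x)$.

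We now assign pairwise disjoint sets of sites $Y_\nu$ to the vertices $\nu$, with gains that add up to the weight of $\nu$ whenever the guess is correct. If the weight is one or a heavy literal, $Y_\nu$ is a new empty site with the appropriate constant gain. If it is a literal in a light variable $x_{a,i}$, we take $Y_\nu=C\setminus\{a\}$ for a line $C$ through $a$. The gains are then read from the identity
\[
x_{a,i}=\beta(C,i)-\sum_{a'\in C\setminus\{a\}}x_{a',i},
\]
with the constant term placed at any one site.

To see that these sets can be made disjoint, we choose them in turn. A line $C'$ chosen earlier meets $C\setminus\{a\}$ for at most one of the $2t$ lines $C$ through $a$. Indeed, if $a\in C'$, this happens only for $C=C'$. If $a\notin C'$, two such lines and $C'$ would be coplanar with three distinct directions, which is impossible. Fewer than $2t$ lines were chosen earlier, so one line through $a$ is available.

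Finally, we set $G_{a'a}=1$ for $a\in Y_\nu$ and $a'\in Y_{\nu'}$ whenever $\nu$ points to $\nu'$, and let $h$ indicate the site of the sink. Summing first over the sites in each $Y_\nu$ shows that $P_d=B(x)$ if the guess is correct.

\emph{Program slots.} Two programs conflict if they read light variables in a common cube. Programs that do not conflict use disjoint sites, so they can share a slot, where their walk sums add up. A program conflicts with at most $tq^3b\cdot MtL/N\leq64Mt^5L^5/N$ others. We distribute the programs among slots by greedy coloring. The total number $D$ of slots of both kinds then satisfies
\begin{equation}\label{eq:slots}
t^2D\leq t^2\big(1+64Mt^5L^5/N+3tL\big)=O(N/L).
\end{equation}

\emph{Superposition.} The total number of sites is $K=N^{O(1)}$. We give each slot its own prime, of size $N^{O(1)}$ and larger than $\max\{M,Kq^2\}$. Let $Q$ be the product of these primes. By the Chinese remainder theorem, there is a network which is congruent to each slot modulo its prime, with the entries of $c,h,G$ in $[0,Q)$ and with $z_j\in[(j-1)Q,jQ)$. It is proper, and its walk sums satisfy
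\[
0\leq P_l(S)\leq(2Kp^2Q^2)^{l+1}.
\]
We pair this network with every vector $\pi$ in these ranges for which $\pi_1$ is divisible by the primes of all checking slots. By~\eqref{eq:slots}, there are at most $2^{O(t^2D\log(pN))}=2^{O((N/L)\log(pN))}$ such vectors. The label of a pair is the sum of the least nonnegative residues of $\pi_d$ modulo the primes of the program slots.

For a balanced set $S$, the value of $P_1$ in a checking slot lies in $[0,Kq^2]$. Hence $S$ can match a listed pair only if the guess is correct, and it matches exactly one pair for the correct guess. For that guess, the value of $P_d$ in a program slot lies in $[0,M]$ and equals its residue. The label is thus $f(x(S))$.
\end{proof}

\subsection{From networks to regressions}
\begin{proposition}\label{prop:realize}
Let $p\geq10$ and $k\geq1$. Given a proper network and an integer vector $\pi=(\pi_0,\ldots,\pi_d)$, one can compute in polynomial time an instance of either type, with $p$ columns and cardinality $k$, whose good sets are exactly the sets that match $\pi$.
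\end{proposition}

Both constructions obtain the walk sums from the expansion of a matrix inverse. Let $R$ be $p+K$ plus the sum of the absolute values of all entries of $z,c,h,G$ and $\pi$, and set
\[
\Lambda=4R^{2d+4},\qquad\tau=4^{-p}\Lambda^{-4}.
\]
For $v\in\reals^K$, we define affine functions $s(v),o(v)\in\reals^K$ and $e(v)\in\reals$ by
\begin{equation}\label{eq:soe}
s=\ones+\tau Go,\qquad o=\diag(c)s+v,\qquad e=h^To-\sum_{l=0}^d\tau^l\pi_l .
\end{equation}
This system has a unique solution, and $\|o(v)\|_\infty\leq2(R+\|v\|_\infty)$, because $o=(\idm-\tau\diag(c)G)^{-1}(c+v)$ and $\tau R^2\leq1/2$. Given a balanced set $S$, we write $\zeta=g(S)-c$ and define the \emph{error} $\xi(v)=v-\diag(\zeta)s(v)$.

\begin{lemma}\label{lem:series}
Let $S$ be balanced. There is a vector $v$ with $\xi(v)=0$ and $\|s(v)-\ones\|_\infty\leq2\tau R^2$. If $S$ matches $\pi$, this vector satisfies $|e(v)|\leq\Lambda\tau^{d+1}$. If $S$ does not match $\pi$, then every $v$ satisfies
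\[
|e(v)|\geq\frac34\tau^d-2R\|\xi(v)\|_\infty .
\]
\end{lemma}
\begin{proof}
Write $g=g(S)$ and $E=(\idm-\tau\diag(g)G)^{-1}$. The absolute row sums of $E$ are at most two. Setting $o=Eg$, $s=\ones+\tau Go$ and $v=\diag(\zeta)s$ solves~\eqref{eq:soe} with $\xi=0$, and gives the first claim. For a general $v$, we have $o=\diag(g)s+\xi$, so $o=E(g+\xi)$ and
\[
e=\sum_{l\leq d}\tau^l(P_l-\pi_l)+\sum_{l>d}\tau^lP_l+h^TE\xi .
\]
Since $0\leq P_l\leq R^{2l+2}$, the second sum is at most $\Lambda\tau^{d+1}/2$. The last term is at most $2R\|\xi\|_\infty$ in absolute value. This proves the second claim. Now let $l\leq d$ be the first index with $P_l\neq\pi_l$. Its term has absolute value at least $\tau^l$. The later terms of the two sums contribute at most $4R^{2d+2}\tau^{l+1}+\Lambda\tau^{d+1}/2\leq\tau^l/4$, which proves the third claim.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:realize}, nearly orthogonal case.}
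For $w\in\reals^p$, let $v_a=\sum_{j\in V_a}z_jw_j$ and $\sigma_a=\sum_{j\in V_a}w_j$. Then $s$ and $e$ are affine in $w$, and we define the quadratic function
\[
F(w)=\|w\|_2^2+\sum_a\Big(r_as_a^2-2s_a\sigma_a+p^{-2}(\sigma_a-r_as_a)^2\Big)+\tau^2e^2 .
\]
Only the nonempty sites contribute to the sum, and there are at most $p$ of them. Let $F_0$ be the same expression with $s=\ones$ and $e=0$, and let $\varrho=(1+\|w\|_2^2)^{1/2}$. We have $\|o\|_\infty\leq3R\varrho$ and $\tau\leq R^{-16}$, so both $|s_a-1|$ and $|\tau e|$ are at most $p^{-9}\varrho$. Moreover $|\sigma_a-r_a|\leq2p\varrho$, and
\[
F-F_0=\sum_a(1+r_ap^{-2})\Big(r_a(s_a-1)^2-2(s_a-1)(\sigma_a-r_a)\Big)+\tau^2e^2 .
\]
For $p\geq10$, it follows that
\begin{equation}\label{eq:pert}
|F(w)-F_0(w)|\leq p^{-6}(1+\|w\|_2^2).
\end{equation}

Let $\epsilon_0=\tau^{2d+2}/16$, and let $w$ be supported in a set $S$. Suppose first that $S$ is not balanced, and write
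\[
E_0=F_0(w)+|S|-k=\|w-\ones_S\|_2^2+p^{-2}\sum_a(\sigma_a-r_a)^2 .
\]
At a site with $|S\cap V_a|\neq r_a$, we have
\[
1\leq|\sigma_a-r_a|+\sqrt p\,\|w-\ones_S\|_2\leq\sqrt{(p^2+p)E_0},
\]
so $E_0\geq1/(2p^2)$. Since $\varrho^2\leq3p+2E_0$, inequality~\eqref{eq:pert} gives $F(w)+|S|-k\geq1/(4p^2)\geq4\epsilon_0$.

Suppose now that $S$ is balanced. Let $u_j=w_j-s_a$ for $j\in S\cap V_a$. Then
\[
F(w)=\|u\|_2^2+p^{-2}\sum_a\Big(\sum_{j\in S\cap V_a}u_j\Big)^2+\tau^2e^2,
\qquad\xi_a=\sum_{j\in S\cap V_a}z_ju_j .
\]
If $S$ matches $\pi$, take the vector $v$ of Lemma~\ref{lem:series} and set $w_j=s_a(v)$ on $S\cap V_a$. This choice of $w$ reproduces $v$, so $u=0$ and $F(w)\leq\Lambda^2\tau^{2d+4}\leq\epsilon_0$. If $S$ does not match $\pi$, the lemma gives $|e|\geq\frac34\tau^d-2R^2\|u\|_2$. Then either $\|u\|_2\geq\tau^{d+1}$ or $|e|\geq\tau^d/2$, and $F(w)\geq4\epsilon_0$ in both cases.

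It remains to write $F$ as a residual. Let $H$ be the matrix of its quadratic part. By~\eqref{eq:pert}, $\|H-\idm\|_2\leq1/p+p^{-6}$. We can thus compute rational $w_*$ and $\phi$ such that $F(w)+\phi=(w-w_*)^TH(w-w_*)$, and a rational factorization $H=U^T\diag(\delta)U$ with $\delta>0$. Let $\eta=\epsilon_0/(1+|\phi|)$, and choose rational numbers $\kappa_j$ with $\delta_j\leq\kappa_j^2\leq(1+\eta)\delta_j$. For $X=\diag(\kappa)U$ and $y=Xw_*$, we get $\|X^TX-\idm\|_2\leq2/p$ and
\[
F(w)+\phi\leq\|y-Xw\|_2^2\leq(1+\eta)(F(w)+\phi).
\]
Matching sets have $\mu(S)\leq\phi+2\epsilon_0$, and all other sets have $\mu(S)+|S|-k\geq\phi+4\epsilon_0$. We take $\theta=\phi+3\epsilon_0$.\QED

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:realize}, all-or-nothing case.}
Here we use the classical link between Vandermonde systems and subset sums \citep{Khac95}. Let $m_{a,i}=\sum_{j\in V_a}z_j^iw_j$ and $v_a=m_{a,r_a}$. For each site with $r_a\geq1$, define the affine functions
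\[
\delta_{a,i}=m_{a,i}\quad(0\leq i\leq r_a-2),\qquad\delta_{a,r_a-1}=m_{a,r_a-1}-s_a .
\]
Let $W=(1+R)^p$, let $w$ be supported in $S$, and write $T=S\cap V_a$. The polynomial $\chi(u)=\prod_{j\in T}(u-z_j)$ has coefficients of total absolute value at most $W$, and $\sum_{j\in T}w_jz_j^i\chi(z_j)=0$ for all $i\geq0$. Using this with $i=0$ when $|T|=r_a$, and with $i=r_a-1-|T|$ when $|T|<r_a$, gives
\begin{equation}\label{eq:vand}
|v_a-\zeta_as_a|\leq W\|\delta\|_\infty\ \mbox{ if }|T|=r_a,\qquad
|s_a|\leq W\|\delta\|_\infty\ \mbox{ if }|T|<r_a ,
\end{equation}
where $\zeta_a=\sum_{j\in T}z_j$. We define $X_0$ and $y_0$ by
\[
\|y_0-X_0w\|_2^2=(W/\tau)^2\|\delta\|_2^2+\tau^{2d}\|s-\ones\|_2^2+e^2 .
\]

If $S$ matches $\pi$, take the vector $v$ of Lemma~\ref{lem:series}. Since the $z_j$ are distinct, we can choose $w$ supported in $S$ whose first $r_a$ moments at each site are $0,\ldots,0,s_a(v)$. The identity for $\chi$ shows that the next moment is $\zeta_as_a(v)=v_a$. Hence $\delta=0$, and the residual is at most $4KR^4\tau^{2d+2}+\Lambda^2\tau^{2d+2}\leq2\Lambda^2\tau^{2d+2}$.

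If $|S|\leq k$ and $S$ does not match $\pi$, we claim that the residual is at least $\tau^{2d}/4$. We may assume $W\|\delta\|_\infty\leq\tau^{d+1}/2$, as the first term is large enough otherwise. If $S$ is not balanced, some site is below its quota. Then $|s_a|\leq1/2$ by~\eqref{eq:vand}, and the second term is large enough. If $S$ is balanced, then $\|\xi\|_\infty\leq\tau^{d+1}/2$ by~\eqref{eq:vand}, and Lemma~\ref{lem:series} gives $|e|\geq\tau^d/2$.

Finally, fix a site with $r_a\geq1$. The function $\delta_{a,r_a-1}$ does not vanish at $w=0$, so it is a nonzero multiple of $1-\omega(w)$ for a linear form $\omega$. We let $y$ be the first coordinate vector and define $X$ by
\[
\|y-Xw\|_2^2=(1-\omega(w))^2+4^{p+1}\tau^{-2d}\,\|\omega(w)y_0-X_0w\|_2^2 .
\]
For a matching set, the vector built above has $\omega(w)=1$, so $\mu(S)\leq8\cdot4^p\Lambda^2\tau^2\leq2^{-p}$. For any other set with $|S|\leq k$, the objective is at least $(1-\omega)^2+4^p\omega^2\geq1-2^{-p}$.\QED

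\medskip\noindent\textbf{Proof of Theorem~\ref{th:univ}.}
Let $b=\lfloor p^{\gamma/8}\rfloor$, and split $[p]$ into $K_0=\lceil p/b\rceil$ sites of size at most $b$. The sets $U_{a,i}$ are the singletons of $V_a$, completed by empty sets. The variables of this layout are the entries of $\ones_S$ and some zeros, and their number lies between $p$ and $2p$. Each set of size $k$ is balanced for exactly one of at most $(b+1)^{K_0}$ quota vectors. We apply Propositions~\ref{prop:compile} and~\ref{prop:realize} to each of these vectors.\QED

\subsection{Size of the criterion}
Some polynomial bound on $M$ is necessary in Theorem~\ref{th:univ}. The next result shows that the exponent two cannot be raised beyond three, even with arbitrary real designs.

\begin{proposition}\label{prop:limit}
Let $0<\gamma\leq1$. For large $p$, there is a CNF formula on $p$ variables, with at most $p^{3+\gamma}$ clauses of width $O(\log p)$, whose solution set is not the union of the good sets of fewer than $2^{\gamma p/5-1}$ instances with $p$ columns.
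\end{proposition}
\begin{proof}
Each $\mu(S)$ is a ratio of Gram minors of a basis of $S$. The family of good sets is thus determined by $k$ and by the signs of $2^{p+1}$ polynomials of degree at most $p+1$ in $\theta$ and the Gram matrix of $[X~y]$. By Fact~\ref{fact:signs}, there are $2^{O(p^3)}$ such families.

Draw $M=\lfloor p^{3+\gamma}\rfloor$ independent uniform clauses of width $t=\lceil\log_2M\rceil+1$. The formula always has at least $2^{p-1}$ solutions. Let $\epsilon=\gamma/5$, and let $\cF$ be a family of good sets with at least $2^{(1-\epsilon)p}$ members. By Shearer's inequality \citep{Chun86}, the geometric mean of the sizes of its projections on $t$ coordinates is at least $|\cF|^{t/p}$. A random clause is therefore violated by some member of $\cF$ with probability at least $2^{-\epsilon t}\geq M^{-\epsilon}/4$. All members are solutions with probability at most $\exp(-M^{1-\epsilon}/4)$. Since $(3+\gamma)(1-\epsilon)>3$, a union bound gives a formula whose solution set contains no such family $\cF$. Covering its solutions then takes at least $2^{\epsilon p-1}$ families.
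\end{proof}

\section{Complexity Consequences}\label{s:cons}
Fix $0<\gamma\leq1$, and consider the following problems on $N$ Boolean variables.
\begin{enumerate}
\item[(i)] Maximize a $\gamma$-small criterion.
\item[(ii)] Decide the satisfiability of a CNF formula with at most $N^{2-\gamma}$ clauses of any width.
\item[(iii)] Decide the satisfiability of a branching program of size at most $N^{8/7-\gamma}$.
\end{enumerate}

\begin{theorem}\label{th:sat}
Consider an algorithm which decides whether $\psi(k)<\theta$ on nearly orthogonal instances, or on all-or-nothing instances.
\begin{enumerate}
\item[(a)] If it runs in time $O^*(\mathsf T(p))$ for all $k$, with $\mathsf T\geq1$, then (i)--(iii) can be solved in time $\mathsf T(N)\,2^{O(N^{1-\gamma/16}\log N)}$.
\item[(b)] Let $\alpha,c>0$. Let $k(p)$ be computable in time polynomial in $p$, with $k(p+1)-k(p)\in\{0,1\}$ and $p^\alpha\leq k(p)\leq p/2$ for large $p$. If the algorithm runs in time $O^*\big(\binom p{k}^c\big)$ when $k=k(p)$, then (i)--(iii) can be solved in time $O(2^{(c+\epsilon)N})$ for every $\epsilon>0$.
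\end{enumerate}
\end{theorem}
\begin{proof}
We first reduce (ii) and (iii), for large $N$, to the maximization of $2^{O(N^{1-\gamma/14}\log N)}$ criteria which are $\gamma/2$-small.

For (ii), we use the width reduction of \citet{Schu05}, with $t=\lfloor N^{\gamma/14}\rfloor$. While some clause has more than $t$ literals, we branch: either we replace it by its first $t$ literals, or we set these literals to false and simplify. With $M$ clauses, a branch has at most $M$ steps of the first kind and $N/t$ of the second. There are thus at most $(M+N+1)^{N/t}$ leaves. At each leaf, the number of satisfied clauses is a criterion with $Mt^7\leq N^{2-\gamma/2}$.

For (iii), we sort the nodes topologically and cut them into $M=O(N^{1-\gamma})$ intervals of at most $t=\lfloor N^{1/7}\rfloor$ nodes. We guess which intervals the computation visits and where it enters them, starting with the initial node. There are at most $(t+1)^M$ guesses. In each visited interval, a program of size at most $t$ checks that the computation leaves for the next guessed node, or for the accepting terminal if there is none. The sum of these checks is a criterion with $Mt^7=O(N^{2-\gamma})$.

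Part (a) now follows from Theorem~\ref{th:univ}, applied with $p=N$ and each $k\geq1$. The maximum of a criterion $f$ is the larger of $f(0)$ and the largest label of an instance with $\psi(k)<\theta$.

For (b), it suffices to treat (i), for every $\gamma$. Fix a small $\eta>0$, and take the least $p$ for which $H=\log_2\binom p{k(p)}$ is at least $N/(1-\eta)$. For large $N$ we have $H\leq N/(1-\eta)+\log_2p$. We also have $p=N^{O(1)}$, because $H\geq k\geq p^\alpha$. We show that $2^{o(N)}$ instances with parameters $(p,k)$ suffice. The total time is then $2^{cN/(1-\eta)+o(N)}$, which proves the claim.

Suppose first that $p/k\geq2^{1+3/\eta}$, and let $b=\lfloor\log_2(p/k)\rfloor$. Then $kb\leq H\leq k(b+3)$ and $b\geq3/\eta$, so $N\leq kb$. We split $[p]$ into $k$ sites with quota one, each with at least $2^b$ columns. We map the columns of each site onto $\{0,1\}^b$, and let $U_{a,i}$ contain those whose $i$th bit is one. Balanced sets then realize every assignment of $kb$ variables. As $b\leq(kb)^{\gamma/8}$ for large $p$, Propositions~\ref{prop:compile} and~\ref{prop:realize} apply and give $2^{o(N)}$ instances.

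Otherwise, $\rho=k/p$ lies in a fixed compact subinterval of $(0,1/2]$, and $p=O(N)$. Let $h_2$ be the binary entropy. By Stirling's formula, there is an even integer $m$, depending only on $\eta$, such that
\[
b=\Big\lfloor\log_2\binom m{\lfloor\rho m\rfloor}\Big\rfloor\geq(1-\eta/2)\,m\,h_2(\rho).
\]
Choose a map $\{0,1\}^m\to\{0,1\}^b$ which is onto when restricted to vectors of weight $\lfloor\rho m\rfloor$, and also when restricted to vectors of weight $\lceil\rho m\rceil\leq m/2$. We split $[p]$ into cells of size $m$ and one remainder, and apply this map to each full cell of $\ones_S$. Since $H\leq p\,h_2(\rho)$, this yields at least $N$ bits for large $p$. Every assignment of these bits comes from a set of size $k$, because $\rho$ times the sizes of the cells and of the remainder can be rounded up or down so as to sum to $k$. Substituting these bits in the criterion multiplies the sizes of its programs by at most $2^m$. The result is $\gamma/2$-small on $p$ variables for large $p$, and Theorem~\ref{th:univ} gives $2^{o(N)}$ instances.
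\end{proof}

The two types of instances cover several familiar tasks. Estimating $\psi(k)/\|y\|_2^2$ within an additive error $0.49$ decides all-or-nothing instances. Minimizing the penalized objective $\|y-Xw\|_2^2+\Card(w)$ decides nearly orthogonal ones. So does sparse principal component analysis. Indeed, in a nearly orthogonal instance from Theorem~\ref{th:univ}, the number $\rho=y^Ty-\theta$ is positive. By \citet[Proposition~1]{Bach10}, $\psi(k)\geq\theta$ holds if and only if $\lambda^k_{\max}(X^T(yy^T-\rho\idm)X)\leq0$, and adding $2\rho\idm$ makes this matrix positive semidefinite. The conclusions of Theorem~\ref{th:sat} thus hold for all three tasks.

The reductions are deterministic, so they also transfer certificates. Suppose that every instance of one type with $\psi(k)\geq\theta$ admits a branch-and-bound tree with $O^*(\mathsf T(p))$ nodes, whose lower bounds can be verified in polynomial time. The relaxation is arbitrary, and the tree need not be easy to find. Then unsatisfiability in (ii) and (iii) has proofs which can be checked in time $\mathsf T(N)2^{o(N)}$.

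A gap remains between our two results. Theorem~\ref{th:algo} removes $\Omega(p^{1/3})$ from the exponent, while Theorem~\ref{th:sat} only transfers savings that exceed $p^{1-\gamma/16}\log p$. We do not know where in this range the true saving lies.

\end{document}
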